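# Modular Design of Statically Interconnected Network Systems: Frequency Substitution Approach

Claude

*Autonomous unpublished manuscript*

**Abstract—** A local controller upgrade is modular if every network that was stable before the upgrade is stable after it. When the interaction among subsystems is an arbitrary dynamical system, the only such upgrades are known to be retrofit controllers, which leave the characteristic determinant of the network unchanged. We determine all modular linear upgrades when any number of stable linear subsystems, drawn from a given list, interact through an unknown static matrix with a given, possibly infinite, norm bound. Apart from degenerate cases without interaction dynamics, there are exactly two kinds. Either every upgraded subsystem satisfies the small-gain condition, or all subsystems undergo one common substitution of the frequency variable, whose range lies in an explicit plane region. Retrofit control is the identity substitution. Under a finite norm bound the substitution need not be positive real, and we use this freedom to damp network modes. For a finite list of subsystems with small gain outside a bounded frequency band and full-rank actuation and sensing inside it, we construct arbitrarily weak local controllers that, when adopted by all subsystems, give every initially stable network a common positive decay rate. The rate is independent of size and topology, and unstable zeros are no obstruction. For unbounded interaction, we also prove the classification for a fixed, generic, sufficiently large collection of scalar strictly proper subsystems.

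## I. Introduction

In a modular design, the developers of a large system agree on a few visible design rules and then work separately [1]. For a dynamical network already in operation, the first requirement on such a rule is that it must not destroy stability. The second is that it should improve the network. In particular, it should damp the oscillations that arise from the interaction, such as the inter-area modes of a power system.

Ishizaki, Sasahara, Inoue, Kawaguchi, and Imura [2] settled the first requirement for an arbitrary dynamical interaction. They proved that the safe subcontrollers are exactly the retrofit controllers, which keep the transfer matrix between the interaction ports of each subsystem unchanged. Design methods are given in [3], unstable subsystems are treated in [4], and approximate environment models are incorporated in [5]. The same invariance limits all of these methods. Retrofit control can attenuate local disturbances, but it cannot move a zero of the characteristic determinant of the network.

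The other established approach requires each subsystem to satisfy a small-gain, passivity, or multiplier condition [6], [7]. Converse theorems show that gain or passivity conditions are necessary for stability against a whole class of environments [8]. Such conditions make no use of the fact that the existing network works, and a given subsystem may be unable to meet them.

This paper asks what else is possible. We consider the common model in which all dynamics belong to the subsystems and the interaction is an unknown constant matrix. The size of the network and the arrangement of its subsystems are also unknown. Our contributions are as follows.

First, we characterize all stability-preserving rules for stable linear subsystems under norm-bounded interaction, excluding only constant interaction transfer matrices (Theorem 1). Besides small gain there is exactly one mechanism, a common substitution of the frequency variable. Passive interaction is covered by a scattering transformation.

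Second, we show that this rigidity does not depend on having copies of the subsystems. For unbounded interaction, it holds for one generic collection of $N\ge 20n$ scalar strictly proper subsystems of order at most $n$ (Theorem 2).

Third, for a finite list and a finite norm bound, we construct a rule that gives all initially stable networks a common positive decay rate (Theorem 3). It requires small gain outside a bounded band, a rank condition inside the band, and adoption by every subsystem.

Substitution itself is an old device. The shift $s\mapsto s+\alpha$ underlies design for a prescribed degree of stability [9]. Positive real substitutions are known to preserve stability [10], and networks of identical agents are analyzed through a generalized frequency variable [11]. Using a gain argument on part of the frequency axis is also familiar [12]. The new points here are the necessity of substitution for networks, the exact range of admissible substitutions, and the resulting synthesis. The question is similar in spirit to the classification of linear stability preservers for polynomials [13], but we assume no linearity or continuity of the map from old subsystems to new ones.

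Section II gives an example and formulates the problem. Sections III and IV contain the classification and the synthesis. Section V solves the example, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** The open right half-plane is $\mathbb C_+$. Its closure $\overline{\mathbb C}_+$ is taken in the Riemann sphere $\hat{\mathbb C}$ and contains $\infty$. A transfer matrix is stable if it belongs to $\mathcal{RH}_\infty$. The matrix norm is the spectral norm. A real rational function $f$ is positive real if $f(\overline{\mathbb C}_+)\subset\overline{\mathbb C}_+$. We set $1/\infty=0$.

## II. Preliminaries

### A. Motivating Example from Oscillation Damping

Consider the oscillators
$$
H_i(s)w_i=v_i+\frac{1-s}{1+s}u_i,\qquad H_i(s)=s^2+c_is+k_i, \tag{1}
$$
where $c_i,k_i\in(0,1]$ and $y_i=(w_i,\dot w_i)$ is measured. The all-pass factor approximates an actuation delay. The interaction is $v=Lw$. We know only that $\|L\|<8$ and that the network is stable for $u=0$.

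Adding local damping is unsafe, even with ideal actuators. For two oscillators with $v_1=\ell w_2$ and $v_2=-\ell w_1$, the Hurwitz test gives the stability condition
$$
\ell^2<\frac{c_1c_2}{(c_1+c_2)^2}\left[(k_1-k_2)^2+(c_1+c_2)(c_1k_2+c_2k_1)\right].
$$
Let $k_1=1$, $k_2=0.2$, and $\ell=0.4$. For $c_1=c_2=0.02$, the characteristic polynomial is $(s^2+0.02s+0.6)^2$, which is stable. Raising the damping to $(c_1,c_2)=(0.12,0.04)$ makes the network unstable. This is Ziegler's paradox [14].

The known safe methods do not help. Retrofit control leaves the poles with real part $-0.01$ in place. Small-gain design is infeasible, because the actuator zero fixes the value of the map $v_i\mapsto w_i$ at $s=1$ to $1/H_i(1)\ge1/3>1/8$. Nevertheless, Section V gives a local controller that moves every pole of every such stable network to $\Re s<-0.08$.

### B. Problem Formulation

*1) System Description:* Let $\mathcal A$ be a finite or infinite list of subsystem types. Type $a$ is described by
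$$
\begin{bmatrix}w\\y\end{bmatrix}=
\begin{bmatrix}G_a&G_a^{wu}\\G_a^{yv}&G_a^{yu}\end{bmatrix}
\begin{bmatrix}v\\u\end{bmatrix},
$$
where all four blocks are stable. The signals $v,w$ are the interaction input and output, and $u,y$ are the control input and measurement.

A *design rule* assigns to each type a stabilizing subcontroller
$$
u=K_ay,\qquad K_a=(I+Q_aG_a^{yu})^{-1}Q_a,\qquad Q_a\in\mathcal{RH}_\infty .
$$
It changes the interaction transfer matrix from $G_a$ to
$$
M_a=G_a+G_a^{wu}Q_aG_a^{yv}. \tag{2}
$$
A subsystem whose designer may choose among several subcontrollers is listed once for each choice. Thus the sets of subcontrollers in [2, Problem 1] are included.

A *network* consists of types $a_1,\dots,a_N$, with any $N$ and with repetition allowed, and a real matrix $L$ defining the interaction $v=Lw$. Write $\boldsymbol G=\operatorname{diag}(G_{a_i})$ and $\boldsymbol M=\operatorname{diag}(M_{a_i})$. The preexisting network is well posed and internally stable if and only if
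$$
\det(I-L\boldsymbol G(s))\ne0\qquad\text{for all }s\in\overline{\mathbb C}_+ . \tag{3}
$$
The same test with $\boldsymbol M$ applies to the upgraded network.

*2) Modular Design Problem:* Fix $\rho\in(0,\infty]$.

**Definition 1.** A network is *admissible* if $\|L\|<\rho$ and (3) holds. A design rule is *modular* if every admissible network is stable after the upgrade.

**Problem 1.** Find all modular rules. Among them, find one that gives all admissible networks a common positive decay rate.

Retrofit control is the case $M_a=G_a$. By [2, Theorem 3], it would be the only modular rule if $L$ were an arbitrary dynamical system.

## III. Analysis of All Modular Rules

### A. Common Frequency Variable

We exclude lists without interaction dynamics.

**Assumption 1.** Some $G_a$ is nonconstant, and some $M_a$ is nonconstant.

The entries of all the $G_a$ generate a subfield of $\mathbb R(s)$. By Lüroth's theorem [15], every subfield strictly containing $\mathbb R$ equals $\mathbb R(h)$ for one nonconstant real rational function $h$. Hence
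$$
G_a=\tilde G_a\circ h,
$$
where the entries of the $\tilde G_a(\zeta)$ generate $\mathbb R(\zeta)$. For a heterogeneous list, one typically has $h(s)=s$ and $\tilde G_a=G_a$. In (1), this holds as soon as two damping coefficients differ. If all of them equal $c$, then $h(s)=s^2+cs$.

Define the compact sets
$$
\Sigma=h(\overline{\mathbb C}_+),\qquad
\Omega=\{\zeta\in\hat{\mathbb C}:\|\tilde G_a(\zeta)\|\le1/\rho\ \text{ for all }a\}.
$$
In the variable $\zeta$, the determinant of an admissible network has no zero in $\Sigma$ because the network is stable. It has no zero in $\Omega$ because the loop gain there is less than one.

### B. Characterization

**Theorem 1.** Let Assumption 1 hold. A design rule is modular if and only if at least one of the following holds.

**(i)** $\|M_a\|_\infty\le1/\rho$ for all $a$.

**(ii)** There is a nonconstant real rational function $f$ such that
$$
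M_a=\tilde G_a\circ f\ \text{ for all }a,\qquad f(\overline{\mathbb C}_+)\subset\Sigma\cup\Omega . \tag{4}
$$

The proof is in Appendix A. Its idea is that static interconnections can evaluate polynomials in the subsystems. Suppose that the upgrade breaks a polynomial identity among the $G_a$. We then build a loop whose gain is zero before the upgrade and nonzero after it. If (i) fails, a long chain of upgraded subsystems amplifies this gain until the loop is unstable. Hence all identities survive, which forces a substitution. To obtain the range condition, we show that almost any point outside $\Sigma\cup\Omega$ can be made a zero of the determinant of an admissible network.

Suppose that $h(s)=s$. For $\rho=\infty$, the set $\Omega$ is finite, so by continuity (4) says that $f$ is positive real. For finite $\rho$, the function $f$ may enter the left half-plane wherever the subsystems have small gain. Section IV rests on this difference.

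Theorem 1 also controls the actual performance. Let
$$
T=\boldsymbol G(I-L\boldsymbol G)^{-1},\qquad T^+=\boldsymbol M(I-L\boldsymbol M)^{-1}
$$
be the maps from disturbances added to $v$ to the output $w$, before and after the upgrade.

**Proposition 1.** Let Assumption 1 hold. For every modular rule and every admissible network,
$$
\|T^+\|_\infty\le\max\left\{\|T\|_\infty,\ \frac1{\rho-\|L\|}\right\}.
$$
In particular, for $\rho=\infty$, a rule that never destroys stability never increases this norm.

*Proof:* Fix $s\in\overline{\mathbb C}_+$. By Theorem 1, either $\boldsymbol M(s)=\boldsymbol G(s')$ for some $s'\in\overline{\mathbb C}_+$, or $\|\boldsymbol M(s)\|\le1/\rho$. In the first case $T^+(s)=T(s')$. In the second, the Neumann series gives $\|T^+(s)\|\le1/(\rho-\|L\|)$. ∎

The next result identifies the role of retrofit control.

**Proposition 2.** Let Assumption 1 hold, and let participation be optional, so that every subsystem is also listed with the zero subcontroller. Then a rule is modular if and only if (i) holds or $M_a=G_a$ for all $a$.

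*Proof:* Sufficiency is clear. In case (ii), let $a'$ be the listing of subsystem $a$ with the zero subcontroller. Then $M_a=\tilde G_a\circ f=M_{a'}=G_a$. ∎

Thus, outside the small-gain case, the uniqueness of retrofit control in [2] persists for static bounded interaction when designers may opt out. The other substitutions become available when they all follow one rule.

**Remark 1.** Consider square subsystems with the passive interaction $v=-Yw$, where $Y+Y^{\mathsf T}\succ0$. Suppose that $(I+G_a)^{-1}$ and $(I+M_a)^{-1}$ are stable. Put $S_a=(I-G_a)(I+G_a)^{-1}$ and $L=(Y+I)^{-1}(Y-I)$. Then $L$ ranges over all real strict contractions, and
$$
I-L\boldsymbol S=2(I+Y)^{-1}(I+Y\boldsymbol G)(I+\boldsymbol G)^{-1}.
$$
Theorem 1 therefore applies to the scattering matrices with $\rho=1$. Condition (i) becomes passivity of every $M_a$.

### C. A Fixed Collection of Subsystems

In [2], the subsystems are fixed and only the interaction varies. For unbounded interaction, the classification holds generically in that setting too.

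**Theorem 2.** Fix orders $n_1,\dots,n_N\in\{1,\dots,n\}$, where $N\ge20n$. Let $G_i$ be scalar, stable, and strictly proper, with a monic denominator of degree $n_i$. For all coefficient vectors outside a proper algebraic subset, the following are equivalent for stable $M_1,\dots,M_N$.

**(a)** Every $L\in\mathbb R^{N\times N}$ that satisfies (3) for $\operatorname{diag}(G_i)$ also satisfies it for $\operatorname{diag}(M_i)$.

**(b)** Either all $M_i$ are zero, or $M_i=G_i\circ f$ for all $i$ and one positive real $f$.

The proof is in Appendix B. In this setting, even full knowledge of the other subsystems gives the designers no further options.

## IV. Synthesis of Modular Damping

A substitution is useful only if it can be implemented in the form (2). Unstable zeros and relative degrees of $G_a^{wu}$ and $G_a^{yv}$ impose interpolation conditions on $f$. Among positive real functions, these conditions can force $f(s)=s$, as Section V shows. A finite norm bound removes this obstruction.

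**Assumption 2.** The list and $\rho$ are finite. There are $\delta>0$ and a nonempty compact set $\mathcal W=-\mathcal W\subset\mathbb R$ such that, for all $a$:

**(a)** $\|G_a(\sigma+j\omega)\|\le1/\rho$ whenever $-\delta\le\sigma\le0$ and $\omega\notin\mathcal W$;

**(b)** $G_a^{wu}(j\omega)$ has full row rank and $G_a^{yv}(j\omega)$ has full column rank whenever $\omega\in\mathcal W$.

For strictly proper $G_a$, part (a) holds with any sufficiently wide band. No gain or phase condition is imposed inside the band.

**Theorem 3.** Let Assumption 2 hold. There are a scalar $\phi\in\mathcal{RH}_\infty$ and constants $\alpha_0,C>0$ with the following property. For each $\alpha\in(0,\alpha_0]$, there is a rule with
$$
M_a(s)=G_a\bigl(s+\alpha\phi(s)\bigr),\qquad\|Q_a\|_\infty\le C\alpha,
$$
under which the closed-loop transfer matrices of every admissible network have all their poles in $\Re s<-\alpha$.

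*Proof:* The ring $\mathcal{RH}_\infty$ of scalar functions is a principal ideal domain. Let $\theta_a$ generate the ideal of maximal minors of $G_a^{wu}$. By (b), it has no zero on $j\mathcal W$. Combining adjugates of square submatrices gives a stable $W_a$ with $G_a^{wu}W_a=\theta_aI$. Likewise, $W_a'G_a^{yv}=\theta_a'I$ with $\theta_a'$ nonzero on $j\mathcal W$. Let $\theta=\prod_a\theta_a\theta_a'$. After multiplying $W_a$ by the remaining factors of $\theta$, we have
$$
G_a^{wu}W_aXW_a'G_a^{yv}=\theta X \tag{5}
$$
for every $X$ of the size of $G_a$.

In the variable $t=(1-s)/(1+s)$, the set $j\mathcal W$ is a proper closed subset of the unit circle, so its complement is connected. By Runge's theorem (stated in Appendix A), $2/\theta$ can be approximated on it by polynomials in $t$. By symmetry, they can be taken real. Hence there is $\psi\in\mathcal{RH}_\infty$ such that $\phi=\theta\psi$ satisfies $\Re\phi>1$ on $j\mathcal W$.

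Let $(A_a,B_a,C_a,D_a)$ be a minimal realization of $G_a$. Choose $\varepsilon\in(0,\delta]$ so small that:

- $\theta$, $\psi$, $W_a$, $W_a'$, and all subsystem blocks have no pole in $\Re s\ge-\varepsilon$;
- $\Re\phi(s)\ge1$ whenever $|\Re s|\le\varepsilon$ and $\operatorname{dist}(\Im s,\mathcal W)\le\varepsilon$.

Set $\alpha_0=\varepsilon/(1+\sup_{\Re s\ge-\varepsilon}|\phi(s)|)$ and $f(s)=s+\alpha\phi(s)$. For $\Re s\ge-\alpha$, we have $|f(s)-s|\le\varepsilon$ and $\Re f(s)\ge-\varepsilon$. Therefore
$$
Q_a=-\alpha\psi\,W_aC_a(fI-A_a)^{-1}(sI-A_a)^{-1}B_aW_a' \tag{6}
$$
has no pole in $\Re s\ge-\alpha$, and $\|Q_a\|_\infty\le C\alpha$ with $C$ independent of $\alpha$. It is strictly proper, so $K_a$ is well defined. The resolvent identity, (2), and (5) give $M_a=G_a\circ f$.

Consider an admissible network and a finite $s$ with $\Re s\ge-\alpha$. If $\Re f(s)\ge0$, then $I-L\boldsymbol M(s)$ is invertible by (3). The same holds at $s=\infty$.

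Suppose instead that $\Re f(s)<0$. Then $|\Re s|\le\varepsilon$. If $\Im f(s)$ belonged to $\mathcal W$, we would have $\Re\phi(s)\ge1$ and hence $\Re f(s)\ge0$. Thus $\Im f(s)\notin\mathcal W$, and (a) gives $\|L\boldsymbol M(s)\|<1$.

It follows that $(I-L\boldsymbol M)^{-1}$ is proper and has no pole in $\Re s\ge-\alpha$. Every closed-loop transfer matrix is a sum of products of this inverse, $L$, the $Q_a$, and the subsystem blocks. ∎

The design rule consists of the single scalar function $f$. It depends on the list of types but not on any network. Given $f$, each designer solves (2) for their own subsystem. Any Youla parameter $Q$ with $G_a^{wu}QG_a^{yv}=0$ can be added to (6) without changing $M_a$, so retrofit control remains available for local disturbances.

**Remark 2.** The proof of Theorem 1 uses only the stability of the $M_a$, and not the form (2). If the $M_a$ have no pole in $\Re s\ge-\alpha$, it applies to $M_a(s-\alpha)$. Under Assumption 1, therefore, all admissible networks have upgraded determinants free of zeros in $\Re s\ge-\alpha$, including $\infty$, if and only if (i) or (ii) holds on that half-plane in place of $\overline{\mathbb C}_+$. When small gain is infeasible, substitution is the only way to guarantee a decay rate.

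## V. Demonstration

We return to (1), with two different damping coefficients on the list, so that $h(s)=s$.

### A. Positive Real Substitutions Are Insufficient

Suppose that $M_i=G_i\circ f$ has the form (2), where $G_i=1/H_i$ and $f$ is positive real. The relative degrees give $M_i-G_i=O(s^{-3})$, so $f(s)/s\to1$ at infinity. Removing this pole shows that $f(s)-s$ is positive real.

The actuator zero gives $G_i(f(1))=G_i(1)$. Since $G_i$ is strictly decreasing on $[0,\infty]$, we get $f(1)=1$. A positive real function that vanishes in $\mathbb C_+$ is zero, so $f(s)=s$.

Also, $M_i(1)\ne0=M_i(\infty)$ for every rule. By Theorem 1, retrofit control is the only modular rule for this list when $\rho=\infty$. The finite bound in Theorem 3 is therefore essential.

### B. An Explicit Damping Rule

Let $\rho=8$, and use
$$
u_i=-\frac{5(1+s)}{s+50}\bigl(2\dot w_i+(c_i+g(s))w_i\bigr),\qquad g(s)=\frac{5(1-s)}{s+50}.
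$$
Substitution in (1) gives $H_i(f(s))w_i=v_i$, where
$$
f(s)=s+g(s)=s-5+\frac{255}{s+50}.
$$
This function is not positive real, because $\Re f(j\omega)\to-5$.

The roots of $H_i$ have imaginary parts $\pm\beta_i$ with $\beta_i^2\le1$. For $|\Im\zeta|\ge3$, it follows that $|H_i(\zeta)|\ge9-\beta_i^2\ge8$. All poles of an admissible network thus lie in the half-strip
$$
\mathcal S=\{\zeta:\Re\zeta<0,\ |\Im\zeta|<3\}.
$$
Every pole of the upgraded network is $-1$, is $-50$, or satisfies $f(s)\in\mathcal S$.

Let $s=\sigma+j\omega$ with $\sigma\ge-0.08$. Then $255/|s+50|^2<0.11$. Hence $\Re f$ is increasing in $\sigma$, and $|\Im f(s)|\ge0.89|\omega|$. If $|\Im f(s)|<3$, then $\omega^2<11.4$, and
$$
\Re f(s)\ge-5.08+\frac{255\cdot49.92}{49.92^2+11.4}>0 .
$$
So $f(s)\notin\mathcal S$. Every admissible network, of any size and however lightly damped, has all its poles in $\Re s<-0.08$ after the upgrade.

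## VI. Concluding Remarks

For stable linear subsystems under unknown static norm-bounded interaction, every nondegenerate modular rule is a small-gain design or a common frequency substitution. Outside the small-gain case, optional participation leaves only retrofit control. Common participation permits the damping of network modes, with a size-independent guarantee under Assumption 2.

The results have three limits. The substitution must be applied to every dynamical element, so a dynamical interaction that cannot be modified is outside the synthesis. Assumption 2(b) excludes subsystems with fewer control inputs than interaction outputs, such as the generator model in [2]. Finally, if $L$ is known to be symmetric or to follow a given graph, our rules remain safe, but we do not claim that they are the only ones. Classifying the rules for those classes remains open.

## Appendix A: Proof of Theorem 1

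For sufficiency, fix an admissible network and $s\in\overline{\mathbb C}_+$. If (i) holds, or if (ii) holds and $f(s)\in\Omega$, then $\|L\boldsymbol M(s)\|<1$. Otherwise $f(s)=h(s')$ with $s'\in\overline{\mathbb C}_+$, and $\boldsymbol M(s)=\boldsymbol G(s')$. In both cases $I-L\boldsymbol M(s)$ is invertible.

For necessity, define a *probe* to be a triple $x=(a,\eta,\xi)$, where $\eta,\xi$ are complex vectors with $\|\eta\|=1$ and $\|\xi\|<\rho$. Put $x[G]=\eta^*G_a\xi$, and define $x[M]$ and $x[\tilde G]$ similarly. Every entry of $G_a$ is a constant multiple of some $x[G]$.

We treat probes as commuting variables. For a complex polynomial $P$ in probes, $P[G]$, $P[M]$, and $P[\tilde G]$ denote its evaluations. The sum of the moduli of its coefficients is denoted by $\|P\|_1$. This norm is submultiplicative.

The first lemma uses an elementary contractive determinantal representation; see [16] for the general subject.

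**Lemma 1.** Let the rule be modular and let $\|P\|_1<1$. If $1-P[G]$ has no zero in $\overline{\mathbb C}_+$, then neither has $1-P[M]$.

*Proof:* Dividing $1-P$ by its constant term, we may assume that $P=\sum_\mu p_\mu x^\mu$ is a sum of nonconstant monomials with $p_\mu\ne0$ and $\sum|p_\mu|<1$. Take one subsystem for each factor of each monomial, and arrange the factors of each monomial in a chain.

Let $\Lambda_0$ be the shift along these chains. Let $b$ have the entries $|p_\mu|^{1/2}$ at the first positions of the chains, and let $c$ have the entries $p_\mu|p_\mu|^{-1/2}$ at the last positions, with zeros elsewhere. The two terms of $\Lambda=\Lambda_0+bc^{\mathsf T}$ occupy disjoint rows and disjoint columns. Hence $\|\Lambda\|\le1$, and
$$
L_c=\operatorname{diag}(\xi_i)\,\Lambda\,\operatorname{diag}(\eta_i^*)
$$
has norm less than $\rho$. With $D=\operatorname{diag}(x_i[G])$, the matrix $\Lambda_0D$ is nilpotent, so
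$$
\det(I-L_c\boldsymbol G)=1-c^{\mathsf T}D(I-\Lambda_0D)^{-1}b=1-P[G].
$$

Now take two copies of these subsystems, with the real interaction
$$
L=\begin{bmatrix}\Re L_c&-\Im L_c\\ \Im L_c&\Re L_c\end{bmatrix}.
$$
A unitary mixing of the two copies transforms $L$ into $\operatorname{diag}(L_c,\overline{L_c})$ and leaves $\operatorname{diag}(\boldsymbol G,\boldsymbol G)$ unchanged. Thus $\|L\|<\rho$, and the determinant of this network is
$$
\bigl(1-P[G](s)\bigr)\,\overline{\bigl(1-P[G](\bar s)\bigr)}.
$$
The network is admissible. The same formula holds with $M$ in place of $G$, and modularity gives the claim. ∎

We use Runge's theorem in the following form [17, Theorem 13.6]. Let $\mathcal K\subsetneq\hat{\mathbb C}$ be compact, and let $\mathcal P\subset\hat{\mathbb C}\setminus\mathcal K$ meet every component of the complement. Then every function holomorphic near $\mathcal K$ is a uniform limit on $\mathcal K$ of rational functions with poles in $\mathcal P$.

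For a nonconstant complex rational function $\chi$, let $\mathcal O$ be the ring of rational functions whose poles, of any order, lie among those of $\chi$. For $r>0$, let $\mathcal K_r=\{\zeta:|\chi(\zeta)|\le r\}$.

**Lemma 2.** Suppose that $\chi$ has no pole in $\Sigma$. Let $\gamma$ be a polynomial, and let $\zeta_0\notin\Sigma$ satisfy $r<|\chi(\zeta_0)|<\infty$ and $\gamma(\chi(\zeta_0))\ne0$. For every $\varepsilon>0$, there is $q\in\mathcal O$ with $|q|\le\varepsilon$ on $\mathcal K_r$ such that $1-\gamma(\chi)q$ vanishes at $\zeta_0$ and nowhere on $\Sigma$.

*Proof:* By the maximum principle, each component of the complement of any $\mathcal K_R$ contains a pole of $\chi$. Thus Runge approximation by elements of $\mathcal O$ is available on every $\mathcal K_R$.

Let $Z$ be the finite zero set of $\gamma(\chi)$. Join $\zeta_0$ to a pole $\lambda$ of $\chi$ by a simple arc that avoids $\mathcal K_r\cup Z$. Let $\mu\in\mathcal O$ be a Möbius function with zero $\zeta_0$ and pole $\lambda$. It has a holomorphic logarithm off the arc.

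By Hermite interpolation in the coordinate $\mu$, there is a polynomial $J_0$ in $\mu$ such that $(\log\mu-J_0)/\gamma(\chi)$ is holomorphic near $\mathcal K_r\cup Z$. Choose $J_1\in\mathcal O$ such that
$$
E=\frac{\log\mu-J_0}{\gamma(\chi)}-J_1
$$
is as small as desired on $\mathcal K_r$. Define
$$
U=\mu\exp\bigl(-J_0-\gamma(\chi)J_1\bigr),\qquad V=\frac{1-U}{\gamma(\chi)} .
$$
Away from the poles of $\chi$, the function $U$ is holomorphic and vanishes only at $\zeta_0$. Near $\mathcal K_r\cup Z$, it equals $\exp(\gamma(\chi)E)$. Hence $V$ is also holomorphic away from the poles of $\chi$, and we can arrange $|V|\le\varepsilon/2$ on $\mathcal K_r$.

Take $R$ such that $\mathcal K_R$ contains $\Sigma$, $\mathcal K_r$, and $\zeta_0$. Approximate $V$ on $\mathcal K_R$ by $q\in\mathcal O$, and add a small constant to obtain $q(\zeta_0)=V(\zeta_0)$. Since $1-\gamma(\chi)V=U$ is bounded away from zero on $\Sigma$, a sufficiently close approximation has all the required properties. ∎

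Now suppose that the rule is modular and that (i) fails. We prove (ii) in three steps.

*Step 1: Polynomial identities are preserved.* There is a probe $x$ with $|x[M]|>1$ on a nonempty open subset of $\mathbb C_+$. Suppose that $P_0[G]\equiv0$ but $P_0[M]\not\equiv0$. Choose $s_0$ in that subset with $P_0[M](s_0)\ne0$, and put
$$
P=\frac{P_0\,x^k}{P_0[M](s_0)\,\bigl(x[M](s_0)\bigr)^k}.
$$
For large $k$, we have $\|P\|_1<1$. But $P[G]\equiv0$ and $P[M](s_0)=1$, contrary to Lemma 1.

*Step 2: The upgrade is a substitution.* By Step 1, sending each entry of $G_a$ to the corresponding entry of $M_a$ defines a homomorphism $\Phi$ from the real algebra generated by these entries into $\mathbb R(s)$.

We claim that $\Phi$ is injective. By Assumption 1, $\Phi(g)$ is nonconstant for some $g$. Suppose that $\Phi(p)=0$ with $p\ne0$. Any two elements of $\mathbb R(s)$ are algebraically dependent, so $\Pi(p,g)=0$ for a nonzero real polynomial $\Pi$. After dividing by a power of its first variable, we may assume that $\Pi(0,\cdot)\ne0$. Then $\Pi(0,\Phi(g))=0$ forces $\Phi(g)$ to be constant, a contradiction.

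Therefore $\Phi$ extends to the fraction field $\mathbb R(h)$. The function $f=\Phi(h)$ is nonconstant, and $M_a=\tilde G_a\circ f$.

*Step 3: The range condition holds.* Suppose that it fails. Since $\Sigma\cup\Omega$ is closed, $f$ avoids this set on a nonempty open subset of $\mathbb C_+$. Choose a probe $x_2$ with $x_2[\tilde G]$ nonconstant, and a point $s_1$ of that subset with $x_2[\tilde G](f(s_1))\ne0$. Since $f(s_1)\notin\Omega$, some probe $x_1$ satisfies $|x_1[\tilde G](f(s_1))|>1$. These values are finite because the $M_a$ are stable.

For a suitable large $k$, the monomial $X=x_1^kx_2$ gives a nonconstant function $\chi=X[\tilde G]$ with $|\chi(f(s_1))|>1$. It has no pole in $\Sigma$, because the $G_a$ are stable.

We use the following standard facts [15, Sections 3.2–3.3]. The ring $\mathcal O$ is the integral closure of $\mathbb C[\chi]$ in $\mathbb C(\zeta)$. It is a free $\mathbb C[\chi]$-module with a basis $e_1,\dots,e_d$, where $d=\deg\chi$. The discriminant $\det[e_l(\zeta_m)]^2$, formed from the roots $\zeta_1,\dots,\zeta_d$ of $\chi(\zeta)=t$, is a nonzero polynomial in $t$.

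Let $\mathcal R$ be the algebra of all functions $P[\tilde G]$. Its fraction field is $\mathbb C(\zeta)$, so some nonzero $b\in\mathcal R$ satisfies $be_l\in\mathcal R$ for all $l$. The function $b$ satisfies a polynomial equation over $\mathbb C[\chi]$ with a nonzero constant term $\gamma(\chi)$. Hence $\gamma(\chi)\in b\mathcal R$, and there are fixed polynomials $P_l$ with
$$
P_l[\tilde G]=\gamma(\chi)e_l .
$$

Choose $s_0\in\mathbb C_+$ near $s_1$ such that $\zeta_0=f(s_0)$ satisfies $\zeta_0\notin\Sigma$, $|\chi(\zeta_0)|>1$, and $\gamma(\chi(\zeta_0))\ne0$. Choose $r\in(1,|\chi(\zeta_0)|)$ such that the discriminant has no zero on $|t|=r$.

Take $q$ from Lemma 2, and write $q=\sum_lp_l(\chi)e_l$ with polynomials $p_l$. For $|t|=r$, evaluate this identity at the $d$ roots of $\chi(\zeta)=t$. Cramer's rule gives $|p_l(t)|\le C_1\varepsilon$, with $C_1$ independent of $\varepsilon$ and $t$. By Cauchy's estimates,
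$$
\|p_l\|_1\le\frac{C_1\varepsilon r}{r-1}.
$$
For small $\varepsilon$, the polynomial $P=\sum_lp_l(X)P_l$ therefore has $\|P\|_1<1$, and $P[\tilde G]=\gamma(\chi)q$.

Now $1-P[G]=(1-\gamma(\chi)q)\circ h$ has no zero in $\overline{\mathbb C}_+$, whereas $1-P[M]=(1-\gamma(\chi)q)\circ f$ vanishes at $s_0$. This contradicts Lemma 1. ∎

## Appendix B: Proof of Theorem 2

The implication from (b) to (a) follows from (3). For the converse, divide the subsystems into five groups of at least $4n$ members. Divide each group $S$ into parts $S_1,\dots,S_4$ of at least $n$ members, and put $S'=S_1\cup S_3$ and $S''=S_2\cup S_4$.

Generically, all poles are simple and distinct. Let $\mathcal V_S$ be the space of real strictly proper functions whose denominator divides the product of the denominators in $S$.

**Lemma 3.** Generically, the functions $G_i$ for $i\in S$, together with the functions $G_iG_j$ for $(i,j)\in S'\times S''$, span $\mathcal V_S$.

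*Proof:* This is a polynomial rank condition on the coefficients, so it suffices to find one complex instance. Form the matrix of residues of the listed functions, with one column for each pole $\lambda$. If $\lambda$ belongs to $G_i$, divide its column by the residue of $G_i$ at $\lambda$. This column then has the entry $1$ in the row of $G_i$, the entry $G_j(\lambda)$ in the row of each product $G_iG_j$, and zeros elsewhere. These entries are rational in the poles and residues. We may therefore test the generic rank at a point where some residues vanish.

Give each $G_i$ one main pole $\lambda_i$ with residue one, with the $\lambda_i$ distinct, and set its other residues to zero. For $i\in S_k$, assign to each of its other poles a different partner $j\in S_{k+1}$, with indices taken cyclically. No pair $\{i,j\}$ is assigned twice. Place the pole at $\lambda_j+\epsilon$, using distinct nonzero offsets $\epsilon$ for different poles, and multiply its column by $\epsilon$.

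As the offsets tend to zero, this column tends to the unit vector in the row of $G_iG_j$. The columns of the main poles form an identity matrix in the rows of the $G_i$. The limit has full column rank, and hence so do nearby matrices. ∎

Assume (a). A *circuit* is an interconnection $v=L_0w+be$, $o=c^{\mathsf T}w$ of some of the subsystems, where $e,o$ are scalar, the coefficients are real, and $L_0$ satisfies (3). Let $F$ and $F^+$ be its transfer functions from $e$ to $o$ before and after the upgrade. Both are stable.

Closing the loop $e=to$ multiplies the determinant by $1-tF$. If $F=0$, then (a) gives $1-tF^+(s)\ne0$ for all real $t$ and all $s>0$. Thus
$$
F=0\quad\Longrightarrow\quad F^+=0. \tag{7}
$$
By taking differences, circuits on disjoint sets of subsystems that have the same $F$ also have the same $F^+$.

Any linear combination of the functions in Lemma 3 is realized by an acyclic circuit on $S$. To see this, feed $e$ to each member of $S'$, feed combinations of $e$ and the outputs of $S'$ to the members of $S''$, and combine the outputs. By (7), these circuits define a linear map $\Phi_S:F\mapsto F^+$ on $\mathcal V_S$, with $\Phi_S(G_i)=M_i$.

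Next, any two groups contain a circuit with $F=1/(s+1)$. If one group has a real pole $\lambda$, realize $1/(s-\lambda)$ and move the pole by static feedback. Otherwise, take monic irreducible quadratic factors $d_1,d_2$ of the denominators of the two groups. Choose $\beta>0$ such that $\pi=(s+1)(s+\beta)$, $d_1$, and $d_2$ are linearly independent. This is possible because $d_1\ne d_2$ and $d_1(-1)\ne0$. Realize $(\pi-d_k)/d_k$ in group $k$, and apply unit negative feedback to obtain $(\pi-d_k)/\pi$. The two numerators are independent and have degree at most one, so a linear combination gives $(s+\beta)/\pi=1/(s+1)$.

Such circuits on disjoint pairs of groups have the same $F^+$. The graph on the pairs from five groups, with disjoint pairs adjacent, is the Petersen graph, which is connected. Hence all these circuits have one common upgraded transfer function $m$.

Fix a group $S$, and let $F\in\mathcal V_S$ have order at most two. Write $F=c^{\mathsf T}(sI-A)^{-1}b$ with a real Hurwitz $2\times2$ matrix $A$. The other four groups provide two circuits with transfer function $1/(s+1)$. Interconnecting them through $A+I$ gives a circuit that realizes $F$ and is disjoint from $S$. Therefore
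$$
\Phi_S(F)=c^{\mathsf T}m\bigl(I-(A+I)m\bigr)^{-1}b .
$$
This is zero if $m=0$. Otherwise it equals $F\circ f$, where $f=1/m-1$. By real partial fractions and the linearity of $\Phi_S$, either all $M_i$ vanish or $M_i=G_i\circ f$ for all $i$.

Finally, suppose that $f(s_0)=\lambda$ for some $s_0\in\overline{\mathbb C}_+$ and some $\lambda$ with $\Re\lambda<0$. Choose a real Hurwitz $2\times2$ matrix $A$ with eigenvalue $\lambda$. The interconnection through $A+I$ is stable before the upgrade. Afterward, its determinant contains the factor $\det(I-(A+I)m)$, which vanishes at $s_0$. This contradicts (a), so $f$ is positive real. ∎
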